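# The Storage Cost of Optimal Regularizers for Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For every symmetric instance of online linear optimization in dimension $d$, some regularizer brings Follow-the-Regularized-Leader within a constant factor of the optimal regret. We ask how well one can do with a regularizer that fits in $s$ bits. For $d^4\le s\le 2^d$, the best worst-case factor over all possible encodings is $\Theta(\sqrt{d/\log s})$, and it is attained by a softmax of linear functions. In particular, $2^{\Theta(d)}$ bits are necessary and sufficient for a constant factor. Free access to the loss set does not change this tradeoff.

Free access to the action set does change it. The best factor is then $\Theta(d^{1/4})$ throughout the range from $d^4$ to $\exp(\sqrt d/\log d)$ bits. For larger $s$ it follows $\min\{d^{1/4},\sqrt{d/\log s}\}$ up to the square root of a logarithm. As a consequence, computing a near-optimal regularizer takes $2^{\Omega(d)}$ membership queries to the loss set.

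## 1 Introduction

In Online Linear Optimization (OLO), a learner picks actions $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ while an adversary picks losses $\ell_t$ from a convex set $\mathcal L$. The learner pays $\langle x_t,\ell_t\rangle$ and is compared with the best fixed action. Over $T$ rounds, the optimal regret grows like $\mathrm{Rate}(\mathcal X,\mathcal L)\sqrt T$.

The standard approach is Follow-the-Regularized-Leader (FTRL). On familiar instances a near-optimal regularizer is a one-line formula, such as a squared norm or an entropy. Gatmiry, Schneider and Jegelka [11] showed that every centrally symmetric instance has a regularizer that is optimal up to a universal constant, and gave an algorithm for computing one. Its output has one piece for each point of a grid of size $(dR/r)^{O(d)}$, where $r$ and $R$ are inner and outer radii of the two sets.

Is this size an artifact of the construction, or do some instances have no good regularizer with a short description? More generally, how much regret does a limit on storage cost?

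### 1.1 Our contributions

We allow an arbitrary encoding of regularizers by $s$ bits, with no restriction on the time needed to decode. We also consider decoders that know one of the two sets. This is especially natural for $\mathcal X$, which FTRL has to consult in any case. The table gives the best worst-case ratio between the rate of FTRL and $\mathrm{Rate}(\mathcal X,\mathcal L)$.

| The decoder knows | Best ratio with $s$ bits |
|---|---|
| neither set | $\Theta(\sqrt{d/\log s})$ |
| $\mathcal L$ | $\Theta(\sqrt{d/\log s})$ |
| $\mathcal X$, and $\log s\le\sqrt d/\log d$ | $\Theta(d^{1/4})$ |
| $\mathcal X$, and $s$ is larger | $\min\{d^{1/4},\sqrt{d/\log s}\}$, up to $O(\sqrt{\log(2d/\log s)})$ |

The upper bound $\sqrt{d/\log s}$ comes from a method that compresses any strongly convex function into one of the form $\log\sum_i e^{\langle a_i,x\rangle}$. The lower bound shows that no other representation does better. For comparison, the quadratic regularizer given by John's ellipsoid has ratio $O(\sqrt d)$. General regularizers of polynomial size improve on this guarantee by only a factor $\sqrt{\log d}$.

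When $\mathcal X$ is known, a single stored ellipsoid is optimal up to constants among all descriptions of at most $\exp(\sqrt d/\log d)$ bits. Our upper bounds concern the size of the regularizer, and we make no claim about preprocessing time.

## 2 Related Work

**Optimal regularizers.** Srebro, Sridharan and Tewari [18] proved that mirror descent is optimal up to logarithmic factors in $T$, and [11] removed these factors. Levy and Duchi [15] study the geometries in which quadratic regularizers suffice. Using [4], the authors of [11] also showed that *verifying* strong convexity takes exponentially many queries to $\mathcal L$. They left open whether an algorithm for computing a regularizer could avoid this cost. Corollary 4 shows that it cannot.

**Approximating convex bodies.** Barvinok [3] approximates any symmetric convex body by a polytope with $N$ vertices within $\sqrt{d/\log N}$, up to a logarithmic factor. Storing such approximations of both $\mathcal X$ and $\mathcal L$ guarantees only the square of the ratio that we obtain. Pisier [16] showed that approximating all $d$-dimensional norms within a constant requires doubly exponentially many norms. This does not imply our lower bounds, because one regularizer can be near-optimal for very different instances.

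**Smoothing and log-Laplace transforms.** Bubeck and Eldan [5] used the log-Laplace transform to construct barriers. Gopi et al. [13] showed that it turns smooth functions into strongly convex ones. Our softmax regularizer is a rescaled and sampled version of this transform. The $d^{1/4}$ upper bound is the Gaussian smoothing analysis of [1, 7], carried out in John's position as in [6].

## 3 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $B$ is its unit ball. All constants are absolute, and $d$ is assumed to be sufficiently large.

### 3.1 Online linear optimization

An *instance* is a pair of symmetric convex bodies with $2^{-d}B\subseteq\mathcal X,\mathcal L\subseteq2^dB$. The radii matter only for counting bits. We write
$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad \|v\|_{\mathcal L^c}=\max_{\ell\in\mathcal L}\langle v,\ell\rangle .$$
The regret is $\sum_t\langle x_t,\ell_t\rangle-\min_{x\in\mathcal X}\sum_t\langle x,\ell_t\rangle$. If $V_T$ is the minimax regret for horizon $T$, then $\mathrm{Rate}(\mathcal X,\mathcal L)=\limsup_T V_T/\sqrt T$.

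**Fact 1** ([17]). *We have $V_T\le2\sup\mathbb E\,h(\sum_{t\le T}\epsilon_t\ell_t)$. Here the $\epsilon_t$ are independent uniform signs, and the supremum is over choices of $\ell_t\in\mathcal L$ depending on $\epsilon_1,\dots,\epsilon_{t-1}$.*

### 3.2 Regularizers and Follow-the-Regularized-Leader

A *regularizer* is a bounded, lower semicontinuous convex function $f$ on $\mathcal X$. Its *range* is $\sup f-\min f$. FTRL plays
$$x_t\in\arg\min_{x\in\mathcal X}\Big(f(x)+\eta\sum_{t'<t}\langle x,\ell_{t'}\rangle\Big),$$
with ties broken in any way. Let $\mathrm{Rate}(f)$ be the limit superior of its worst-case regret divided by $\sqrt T$, where $\eta>0$ is optimized for the instance and for each $T$.

Strong convexity always refers to $\|\cdot\|_{\mathcal L^c}$. A $1$-strongly convex $f$ satisfies
$$\tfrac12\big(f(x+v)+f(x-v)\big)\ge f(x)+\tfrac12\|v\|_{\mathcal L^c}^2\qquad\text{whenever }x\pm v\in\mathcal X.\tag{1}$$

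**Fact 2** ([1, 14]). *Let $\Phi(\theta)=\max_{x\in\mathcal X}(\langle\theta,x\rangle-f(x))$. Then $f$ is $(1/\beta)$-strongly convex if and only if, for all $\theta\in\mathbb R^d$ and $\ell\in\mathcal L$, the distributional second derivative of $t\mapsto\Phi(\theta+t\ell)$ is at most $\beta$. In that case $\mathrm{Rate}(f)\le\sqrt{2\beta\cdot\mathrm{range}(f)}$.*

**Fact 3** ([11, Theorem 1]). *Every instance has a $1$-strongly convex regularizer of range $O(\mathrm{Rate}(\mathcal X,\mathcal L)^2)$.*

We need a converse to Fact 2, so that our lower bounds apply to the actual regret of FTRL. It is proved in Appendix A.

**Lemma 1 (Low regret → strong convexity).** *If $\mathrm{Rate}(f)<\rho$, then some positive multiple of $f$ is $1$-strongly convex and has range at most $2\rho^2$.*

### 3.3 Libraries of regularizers

An *$s$-bit library* is a set $\mathcal F$ of at most $2^s$ functions $\mathbb R^d\to\mathbb R\cup\{\infty\}$. Its ratio on an instance is
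$$\alpha(\mathcal F;\mathcal X,\mathcal L)=\min_{f\in\mathcal F}\frac{\mathrm{Rate}(f)}{\mathrm{Rate}(\mathcal X,\mathcal L)}\ge1,$$
where $\mathrm{Rate}(f)=\infty$ if $f$ is not a regularizer on $\mathcal X$. Define
$$\Gamma(d,s)=\inf_{\mathcal F}\sup_{\mathcal X,\mathcal L}\alpha,\qquad
\Gamma_{\rm loss}(d,s)=\sup_{\mathcal L}\inf_{\mathcal F}\sup_{\mathcal X}\alpha,\qquad
\Gamma_{\rm act}(d,s)=\sup_{\mathcal X}\inf_{\mathcal F}\sup_{\mathcal L}\alpha .$$
The last two quantities let the library depend on the loss set and on the action set, respectively. Both are at most $\Gamma(d,s)$.

## 4 Main Results and Overview

Throughout, $s$ is an integer with $d^4\le s\le2^d$, and $D=d/\log s$.

**Theorem 1 (Storage–regret tradeoff).** *Both $\Gamma(d,s)$ and $\Gamma_{\rm loss}(d,s)$ are $\Theta(\sqrt D)$.*

**Theorem 2 (Known action set).**
$$c\min\Big\{d^{1/4},\sqrt{D/\log(2D)}\Big\}\le\Gamma_{\rm act}(d,s)\le C\min\big\{d^{1/4},\sqrt D\big\}.$$
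*In particular, $\Gamma_{\rm act}(d,s)=\Theta(d^{1/4})$ when $\log s\le\sqrt d/\log d$.*

The upper bound in Theorem 1 follows by rounding the regularizer in the next theorem.

**Theorem 3 (Softmax regularizers).** *For every instance and every $k\in[1,d]$, there are $N=O(de^{2k})$ vectors $a_i\in\mathbb R^d$ such that $f(x)=\log\sum_{i=1}^Ne^{\langle a_i,x\rangle}$ satisfies*
$$\mathrm{Rate}(f)\le C\sqrt{d/k}\;\mathrm{Rate}(\mathcal X,\mathcal L).$$

The lower bounds use random instances, so they also apply to randomized algorithms.

**Corollary 4 (Query complexity).** *Suppose a randomized algorithm knows $\mathcal X$, makes at most $s$ membership queries to $\mathcal L$, and outputs a regularizer $f$. Suppose that on every instance $\mathrm{Rate}(f)\le\alpha\,\mathrm{Rate}(\mathcal X,\mathcal L)$ with probability at least $1/2$. Then $\alpha\ge c\min\{d^{1/4},\sqrt{D/\log(2D)}\}$. Thus any fixed $\alpha$ requires $2^{\Omega(d)}$ queries.*

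The Hessian of a softmax is the covariance of its slopes $a_i$ under an exponential reweighting. In Section 5 we construct a distribution of slopes that stays spread out under all relevant reweightings. In Section 6 we shrink the slopes until the weights are at most $e^k$, and show that a sample of size $O(de^{2k})$ preserves this property.

Section 7 proves the matching lower bound by placing many random paths of the cube in the action set. Section 8 treats a known action set. There the action set contains many nearly orthogonal cubes, and the loss set selects one axis from each.

## 5 A Smooth Distribution of Slopes

Take a $1$-strongly convex $f_0:\mathcal X\to[0,\Delta]$ with $\Delta=O(\mathrm{Rate}(\mathcal X,\mathcal L)^2)$, as given by Fact 3. Averaging $f_0(x)$ and $f_0(-x)$, we may assume it is even. Put
$$\sigma^2=d/\Delta,\qquad U(\theta)=\max_{x\in\mathcal X}\big(\langle\theta,x\rangle-\sigma^2f_0(x)\big).$$
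Then $U$ is even and $h-d\le U\le h$. For $y\in\frac12\mathcal X$, let $\mu_y$ be the probability measure with density proportional to $e^{\langle\theta,y\rangle-U(\theta)}$. Since $\mu_0$ is symmetric,
$$Z(y):=\mathbb E_{\mu_0}e^{\langle\theta,y\rangle}\ge1 .$$

Let $K=\{\theta:h(\theta)\le16d\}$. A *thin slab* is a set $\{\theta:|\langle\theta,v\rangle-b|\le\sigma/4\}$ with $\|v\|_{\mathcal L^c}=1$ and $b\in\mathbb R$.

**Lemma 2 (Smoothness → anti-concentration).** *For every $y\in\frac12\mathcal X$ and every thin slab $S$, we have $\mu_y(K\setminus S)\ge3/5$.*

*Proof.* Outside $K$,
$$\langle\theta,y\rangle-U(\theta)\le d-h(\theta)/2\le-3d-h(\theta)/4.$$
The normalizing constant of $\mu_y$ is $Z(y)\int e^{-U}\ge\int e^{-h}$. By homogeneity $\int e^{-h/4}=4^d\int e^{-h}$. Hence $\mu_y(\mathbb R^d\setminus K)\le(4e^{-3})^d\le1/5$.

Let $v$ define $S$, and choose $\ell\in\mathcal L$ with $\langle\ell,v\rangle=1$. Conditioned on a line $\{\theta+t\ell\}$, the parameter $t$ has density proportional to $e^{-u(t)}$, where $u$ is convex and $u''\le\sigma^{-2}$ by Fact 2. If $t_0$ minimizes $u$, then
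$$\int e^{-u(t)}\,dt\ge e^{-u(t_0)}\int e^{-(t-t_0)^2/(2\sigma^2)}\,dt=e^{-u(t_0)}\sigma\sqrt{2\pi}.$$
So the conditional density is at most $1/(\sigma\sqrt{2\pi})$. The slab corresponds to an interval of length $\sigma/2$, which gives $\mu_y(S)\le1/(2\sqrt{2\pi})\le1/5$. ∎

## 6 Compressing the Regularizer

We use the following form of the Vapnik–Chervonenkis theorem [19, Section 8.3]. For any probability measure and any class of sets of VC dimension $m$, there are $O(m/\delta^2)$ points whose empirical measure is within $\delta$ of the given measure on every set in the class.

*Proof of Theorem 3.* Consider the sets $K\cap H$ and $(K\setminus S)\cap H$, where $S$ is a thin slab and $H$ is a halfspace or $\mathbb R^d$. Inside the fixed set $K$, each is a Boolean combination of at most three halfspaces. The class therefore has VC dimension $O(d)$. Apply the theorem to $\mu_0$ with $\delta=e^{-k}/10$. This gives an empirical measure $\hat\mu$ on $O(de^{2k})$ points.

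Let $\varepsilon=k/(16d)$, fix $x\in\mathcal X$, and put $w(\theta)=e^{\varepsilon\langle\theta,x\rangle}$ and $Z=Z(\varepsilon x)$. On $K$ we have $w\le e^k$. For $A=K$ or $A=K\setminus S$, it follows that
$$\Big|\int_Aw\,d\hat\mu-\int_Aw\,d\mu_0\Big|\le\int_0^{e^k}\big|(\hat\mu-\mu_0)(A\cap\{w>t\})\big|\,dt\le\frac1{10}.$$
Lemma 2 and $Z\ge1$ now give
$$\frac{\int_{K\setminus S}w\,d\hat\mu}{\int_Kw\,d\hat\mu}\ge\frac{3Z/5-1/10}{Z+1/10}\ge\frac25 .$$

Let $\theta_1,\dots,\theta_N$ be the sample points that lie in $K$. Set
$$a_i=\varepsilon\theta_i,\qquad p_i(x)=\frac{e^{\langle a_i,x\rangle}}{\sum_je^{\langle a_j,x\rangle}},\qquad\omega=\frac{\varepsilon\sigma}4=\frac{k}{64\sqrt{d\Delta}} .$$
We have shown that for all $x\in\mathcal X$, $b\in\mathbb R$ and $\|v\|_{\mathcal L^c}=1$,
$$\sum_{i:\ |\langle a_i,v\rangle-b|>\omega}p_i(x)\ge\frac25 .\tag{2}$$

The quantity $v^\top\nabla^2f(x)v$ is the variance of $\langle a_i,v\rangle$ under $p(x)$. Taking $b$ to be the mean in (2) shows that $f$ is $\frac25\omega^2$-strongly convex. Also $h(a_i)\le k$, so $f$ has range at most $2k$. By Fact 2,
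$$\mathrm{Rate}(f)^2\le10k/\omega^2=O(d\Delta/k).\qquad∎$$

*Proof of the upper bound in Theorem 1.* Move each $a_i$ by a Euclidean distance of at most $2^{-d}\min\{1,\omega/2\}$. Each exponent $\langle a_i,x\rangle$ changes by at most $1$, so each $p_i(x)$ changes by a factor of at most $e^2$. Each $\langle a_i,v\rangle$ in (2) changes by at most $\omega/2$, since $|v|\le2^d$. Thus (2) still holds with $\omega/2$ and $2/(5e^2)$ in place of $\omega$ and $2/5$. The range is at most $2k+2$, so the bound on the rate changes by only a constant factor.

Fact 2 applied to $|x|^2/2$ gives $\mathrm{Rate}(\mathcal X,\mathcal L)\le4^d$, and hence $\omega\ge2^{-O(d)}$. Moreover $|a_i|\le d2^d$. We can therefore round to a fixed grid with $O(d)$ bits per coordinate, for a total of $O(d^3e^{2k})$ bits. With $k=(\log s)/10$, this is $O(s^{0.95})$, which is at most $s$. ∎

## 7 Lower Bound for a Known Loss Set

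Let $\mathcal L$ be the $\ell_1$ unit ball, so that $\|\cdot\|_{\mathcal L^c}=\|\cdot\|_\infty$. For $\epsilon\in\{\pm1\}^d$, put $y_i=(\epsilon_1,\dots,\epsilon_i,0,\dots,0)$ and
$$P(\epsilon)=\{y_{i-1}\pm e_i:1\le i\le d\}.$$
Let $g$ be any function with $g(0)$ finite. We say that $g$ *passes step $i$* of $\epsilon$ if both values $g(y_{i-1}\pm e_i)$ are at most $g(0)+d/4$ and their average is at least $g(y_{i-1})+1/2$.

**Lemma 3.** *For uniform $\epsilon$, a fixed $g$ passes all $d$ steps with probability at most $1/2$.*

*Proof.* Let $\tau$ be the number of steps passed before the first failure, with $\tau=d$ if there is none. The event $\{\tau\ge i\}$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. Therefore
$$\frac d4\ge\mathbb E\,[g(y_\tau)-g(0)]=\sum_{i=1}^d\mathbb E\big[\mathbf 1_{\tau\ge i}\,(g(y_i)-g(y_{i-1}))\big]\ge\frac{\mathbb E\tau}2\ge\frac d2\,\mathbb P(\tau=d).\qquad∎$$

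*Proof of the lower bound in Theorem 1.* Fix an $s$-bit library $\mathcal F$. Draw $M=s+d+2$ independent uniform sign vectors $\epsilon^1,\dots,\epsilon^M$. Let $\mathcal X$ be the symmetric convex hull of $e_1,\dots,e_d$ and the sets $P(\epsilon^j)$. It has at most $6dM$ vertices, and their losses lie in $[-1,1]$. Exponential weights over the vertices [9] gives
$$\mathrm{Rate}(\mathcal X,\mathcal L)=O\big(\sqrt{\log(6dM)}\big)=O(\sqrt{\log s}).$$

Suppose some $f\in\mathcal F$ has $\mathrm{Rate}(f)<\sqrt d/4$. Apply Lemma 1 and round the multiplier up to a power of two $\lambda$. Then $g=\lambda f$ is $1$-strongly convex on $\mathcal X$ and has range at most $d/4$. By (1), it passes every step of every $\epsilon^j$.

Passing the first step forces
$$\lambda\Big(\tfrac12\big(f(e_1)+f(-e_1)\big)-f(0)\Big)\in\big[\tfrac12,\tfrac d4\big].$$
So $g$ belongs to a list of at most $d2^s$ functions that does not depend on $\mathcal X$. By Lemma 3, the probability that some function on this list passes all $M$ paths is at most $d2^{s-M}\le1/4$. With probability at least $3/4$, then, every $f\in\mathcal F$ has $\mathrm{Rate}(f)\ge\sqrt d/4$. ∎

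## 8 The Tradeoff for a Known Action Set

### 8.1 Storing one ellipsoid

By Theorem 1, the upper bound in Theorem 2 reduces to the following lemma.

**Lemma 4 (Gaussian smoothing).** *For each $\mathcal X$ there is an $O(d^3)$-bit library whose ratio is at most $2d^{1/4}$ for every $\mathcal L$.*

*Proof.* Write $\rho=\mathrm{Rate}(\mathcal X,\mathcal L)$, and let $G_\Sigma$ denote a centered Gaussian vector with covariance $\Sigma$. Let $\{\ell:\ell^\top\Sigma^{-1}\ell\le1\}$ be the ellipsoid of least volume containing $\mathcal L$. By John's theorem [2], some symmetric distribution on $\mathcal L$ has covariance $\Sigma/d$.

Against i.i.d. symmetric losses, every learner has expected regret $\mathbb E\,h(\sum_t\ell_t)$. Apply the central limit theorem to John's distribution, and to the uniform distribution on $\pm\ell$. This gives
$$\mathbb E\,h(G_\Sigma)\le\sqrt d\,\rho,\qquad\sqrt{2/\pi}\;h(\ell)\le\rho\quad\text{for all }\ell\in\mathcal L.$$

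The eigenvalues of $\Sigma$ lie in $[4^{-d},d4^d]$. So $O(d^3)$ bits suffice to store a matrix $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq4\Sigma$. The decoder forms $\Phi(\theta)=\mathbb E\,h(\theta+G_{\Sigma'})$ and returns its convex conjugate $f$. Since $h\le\Phi\le h+2\sqrt d\rho$, the function $f$ has domain $\mathcal X$ and range at most $2\sqrt d\rho$. For $\ell\in\mathcal L$, Gaussian integration by parts gives
$$\ell^\top\nabla^2\Phi(\theta)\ell=\mathbb E\big[\langle\nabla h(\theta+G_{\Sigma'}),\ell\rangle\,\langle\Sigma'^{-1}G_{\Sigma'},\ell\rangle\big]\le\sqrt{2/\pi}\;h(\ell)\le\rho .$$
Fact 2 yields $\mathrm{Rate}(f)\le2d^{1/4}\rho$. ∎

### 8.2 An action set made of cubes

For a small constant $c_0>0$, set
$$n=\big\lfloor c_0\min\{\sqrt d,\ D/\log(2D)\}\big\rfloor .$$
If $n<2$, the lower bound in Theorem 2 follows from $\Gamma_{\rm act}\ge1$. So assume $n\ge2$, and put $p=3+\lceil\log n\rceil$ and $M=s+2$. Then $n(n+p\log s)=O(c_0d)$.

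**Lemma 5 (Nearly orthogonal cubes).** *There are unit vectors $u_{j,a}\in\mathbb R^d$, indexed by $j\in[M]$ and $a\in[n]$, with the following properties. Call $(u_{j,a})_{a\in[n]}$ the $j$-th block.*

1. *The union of any one block and any $p$ or fewer other vectors has Gram matrix within $1/(2\sqrt n)$ of the identity in operator norm.*
2. *The union of any $n$ blocks has Gram matrix of norm at most $2$.*

*Proof.* Choose all coordinates independently and uniformly from $\pm1/\sqrt d$. By [19, Theorem 4.6.1], the Gram matrix of $m$ such vectors is within $C(\sqrt m+t)/\sqrt d$ of the identity with probability at least $1-2e^{-t^2}$, provided this bound is at most $1$.

Property 1 concerns $e^{O(p\log s)}$ families of at most $n+p$ vectors. Property 2 concerns $e^{O(n\log s)}$ families of $n^2$ vectors. By a union bound, with positive probability all the deviations are $O(\sqrt{c_0/n})$ in the first case and $O(\sqrt{c_0})$ in the second. ∎

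Define
$$\mathcal X=\operatorname{conv}\Big(B\cup\Big\{\sum_{a}\epsilon_au_{j,a}:\ j\in[M],\ \epsilon\in\{\pm1\}^n\Big\}\Big).$$
A vector $A\in[n]^M$ selects one axis from each cube. Let
$$\mathcal L_A^0=\operatorname{conv}\{\pm u_{j,A_j}:j\in[M]\},\qquad\mathcal L_A=\mathcal L_A^0+2^{-d}B .$$

**Lemma 6 (Small library → large regret).** *Fix an $s$-bit library $\mathcal F$ and choose $A$ uniformly. With probability at least $3/4$, every $f\in\mathcal F$ has $\mathrm{Rate}(f)\ge\sqrt{n/8}$ on $(\mathcal X,\mathcal L_A)$.*

*Proof.* By Lemma 1, only nonconstant regularizers on $\mathcal X$ have finite rate. Scale each such $f\in\mathcal F$ to a function $g$ of range exactly $n/4$. This scaling does not depend on $A$. Call $(j,a)$ *curved* if
$$\tfrac12\big(g(x+u_{j,a})+g(x-u_{j,a})\big)\ge g(x)+\tfrac12\qquad\text{whenever }x\pm u_{j,a}\in\mathcal X .$$

Fix $j$ and add the vectors $\epsilon_au_{j,a}$ one at a time, with independent uniform signs. The partial sums stay in $\mathcal X$. By convexity no step decreases $\mathbb Eg$, and each curved step increases it by at least $1/2$. Hence each block has at most $n/2$ curved axes.

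If $\mathrm{Rate}(f)<\sqrt{n/8}$, then $g$ is $1$-strongly convex by Lemma 1. Since $\|u_{j,A_j}\|_{\mathcal L_A^c}\ge1$, inequality (1) makes all $M$ selected axes curved. This has probability at most $2^{-M}$, and a union bound over $\mathcal F$ finishes the proof. ∎

### 8.3 Every selection has bounded rate

It remains to show that each of these instances is easy for a learner who knows $A$. Aggregating the cubes by exponential weights would cost a factor $\sqrt{\log M}$. We use instead that any vector is strongly correlated with fewer than $n$ cubes. A $p$-norm potential, as in [10], then costs only $\sqrt{\log n}$, and an infimal convolution removes this last factor.

**Lemma 7.** *For every $A$, we have $\mathrm{Rate}(\mathcal X,\mathcal L_A)=O(1)$.*

*Proof.* We apply Fact 1. Since $h\le n|\cdot|$, the components of the losses in $2^{-d}B$ contribute at most $n2^{-d}\sqrt T$ to the expectation there. It suffices to consider losses in $\mathcal L_A^0$. Let $\|\cdot\|_A$ be the gauge of this set, which is at least $|\cdot|$.

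*Step 1: the unselected axes.* Let $W_j$ be the matrix with rows $\sqrt n\,u_{j,a}$ for $a\ne A_j$. By Cauchy–Schwarz,
$$h(\theta)\le|\theta|+\max_j|W_j\theta|.\tag{3}$$
Property 2 gives $\sum_{j\in J}|W_j\theta|^2\le2n|\theta|^2$ whenever $|J|=n$. Therefore, for each $\theta$,
$$|W_j\theta|^2>2|\theta|^2\quad\text{for fewer than $n$ indices }j.\tag{4}$$

Let $z$ be a linear combination of at most $p$ selected axes, with coefficient vector $m$. None of these axes is used in $W_j$. Property 1 gives $|W_jz|\le|m|/2$ and $|z|^2\ge|m|^2/2$, so $|W_jz|\le|z|$. In particular, by convexity, $|W_j\ell|\le1$ on $\mathcal L_A^0$.

We extend this bound by Maurey's sampling argument. Any $z\in\mathcal L_A^0$ is the mean of a random signed selected axis. If $\bar z$ is the average of $p$ independent copies, then
$$|W_jz|^2\le\mathbb E|W_j\bar z|^2\le\mathbb E|\bar z|^2\le|z|^2+1/p .$$
By homogeneity,
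$$|W_jz|\le|z|+\|z\|_A/\sqrt p\qquad\text{for all }z.\tag{5}$$

*Step 2: the potential.* Put $Q_0(\theta)=3|\theta|^2$ and $Q_j(\theta)=|\theta|^2+|W_j\theta|^2$ for $j\in[M]$. For $0\le j\le M$, define
$$R_j(\theta)=\min_z\big(Q_j(\theta-z)+\|z\|_A^2/p\big).$$
Let $q_0=R_0$ and $q_j=R_j-R_0$ for $j\ge1$. Our potential is
$$\Psi=\Big(\sum_{j=0}^M(q_j)_+^p\Big)^{1/p}.$$
Note that $R_0\le\Psi$ and $R_j\le2\Psi$.

Let $z$ attain $R_0(\theta)$. Applying (4) to $\theta-z$ shows that $R_j(\theta)>R_0(\theta)$ for fewer than $n$ indices. Thus at most $n$ of the numbers $q_0,\dots,q_M$ are positive. Hölder's inequality and $n^{1/p}\le e$ give
$$\sum_j(q_j)_+^{p-r}\le e^r\,\Psi^{p-r}\qquad(r=1,2).\tag{6}$$

Next let $z$ attain $R_j(\theta)$, where $j\ge1$. By (5) and Cauchy–Schwarz,
$$|W_j\theta|\le|W_j(\theta-z)|+|\theta-z|+\|z\|_A/\sqrt p+|\theta|\le\sqrt{3R_j(\theta)}+|\theta| .$$
Together with (3), this gives
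$$h(\theta)\le2|\theta|+\sqrt{6\Psi(\theta)}.\tag{7}$$

*Step 3: smoothness.* Fix $\ell\in\mathcal L_A^0$, and let primes denote derivatives along a line in direction $\ell$. Each $R_j$ is convex. Using the minimizer for $\theta$ also at $\theta\pm t\ell$, we get
$$R_j(\theta+t\ell)+R_j(\theta-t\ell)-2R_j(\theta)\le2t^2Q_j(\ell)\le6t^2 .$$
So $R_j'$ is Lipschitz and $0\le R_j''\le6$ almost everywhere.

Moreover, $\sqrt{R_j}$ is a norm, and taking $z=\ell$ shows that its value at $\ell$ is at most $1/\sqrt p$. Hence $|R_j'|\le2\sqrt{R_j/p}$. It follows that
$$|q_j'|\le5\sqrt{\Psi/p},\qquad q_j''\le6 .$$

Away from the origin $\Psi$ is positive, so $\Psi'$ is locally Lipschitz there. The concavity of $t\mapsto t^{1/p}$ and (6) give, almost everywhere,
$$\Psi''\le\Psi^{1-p}\sum_j\Big((p-1)(q_j)_+^{p-2}(q_j')^2+(q_j)_+^{p-1}q_j''\Big)\le25e^2+6e\le210 .$$
On a line through the origin we have $\Psi(t\ell)=t^2\Psi(\ell)$, so the bound holds on that whole line as well. Consequently, for every $\theta$,
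$$\tfrac12\big(\Psi(\theta+\ell)+\Psi(\theta-\ell)\big)\le\Psi(\theta)+105 .$$

Any martingale $\theta_T=\sum_{t\le T}\epsilon_t\ell_t$ with $\ell_t\in\mathcal L_A^0$ therefore satisfies $\mathbb E\Psi(\theta_T)\le105T$. It also satisfies $\mathbb E|\theta_T|^2\le T$. By (7), $\mathbb E\,h(\theta_T)=O(\sqrt T)$. ∎

*Proof of Theorem 2.* Theorem 1 and Lemma 4 give the upper bound. Lemmas 6 and 7 give $\Gamma_{\rm act}(d,s)=\Omega(\sqrt n)$, which is the lower bound. If $\log s\le\sqrt d/\log d$, then $\sqrt d\log d\le D\le d$, so $D/\log(2D)=\Omega(\sqrt d)$. ∎

*Proof of Corollary 4.* As before, we may assume $n\ge2$. Run the algorithm on $(\mathcal X,\mathcal L_A)$ for uniform $A$. Fix its random bits so that it still succeeds with probability at least $1/2$ over $A$. Its output is now determined by at most $s$ binary answers, so its possible outputs form an $s$-bit library. For some $A$, the algorithm succeeds and the conclusion of Lemma 6 holds. Lemma 7 then gives $\alpha=\Omega(\sqrt n)$. ∎

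For $\log s>\sqrt d/\log d$, the two bounds of Theorem 2 differ by a factor $O(\sqrt{\log(2D)})$. We do not know whether this factor can be removed.

## A Proof of Lemma 1

We use the regret decomposition of [1] together with alternating losses. Related lower-bound arguments appear in [8, 12].

Normalize $\min f=0$. Let $\Delta=\sup f$, and let $\Phi$ be as in Fact 2. Then $\Phi(0)=0$ and $\Phi\le h$, and biconjugation gives $\sup_\theta(h(\theta)-\Phi(\theta))=\Delta$. For all large $T$, choose $\eta=\eta_T$ with worst-case regret at most $\rho\sqrt T$.

Put $\theta_t=-\eta\sum_{t'\le t}\ell_{t'}$. In each round the adversary can move this point by any vector in $\eta\mathcal L$. Since $x_t\in\partial\Phi(\theta_{t-1})$, every bracket in the following identity is nonnegative:
$$\eta\cdot\mathrm{Regret}=\big[h(\theta_T)-\Phi(\theta_T)\big]+\sum_{t=1}^T\big[\Phi(\theta_t)-\Phi(\theta_{t-1})-\langle x_t,\theta_t-\theta_{t-1}\rangle\big].\tag{8}$$
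Assume first that $\Delta>0$.

*The learning rate cannot be too small.* For $\tau>0$, the equality $\Phi(\tau\theta)=h(\tau\theta)$ holds exactly when $f$ vanishes at some maximizer of $\langle\theta,\cdot\rangle$ on $\mathcal X$. This condition does not depend on $\tau$. Since $\Delta>0$, there is therefore a $g\in\mathcal L$ with $\Phi(\tau g)/\tau<h(g)$ for all $\tau>0$.

Moving by $\eta g$ in every round gives regret at least $T(h(g)-\Phi(\tau g)/\tau)$, where $\tau=\eta T$. The ratio $\Phi(\tau g)/\tau$ is nondecreasing in $\tau$, so sublinear regret forces $\eta_TT\to\infty$.

The adversary can thus reach any fixed $\theta$ in $o(T)$ rounds and stay there. By (8), $h(\theta)-\Phi(\theta)\le\rho\,\eta_T\sqrt T$ for large $T$. Taking the supremum over $\theta$ gives
$$\liminf_T\eta_T\sqrt T\ge\Delta/\rho .\tag{9}$$

*The conjugate is smooth.* Fix $\theta$, $\ell\in\mathcal L$ and $u<v$. Let the measure $\nu$ be the second derivative of $t\mapsto\Phi(\theta+t\ell)$. For $a\in[u-\eta,v]$, the adversary can reach $\theta+a\ell$ in $O(1+1/\eta)=o(T)$ rounds, uniformly in $a$. It can then alternate between $\theta+a\ell$ and $\theta+(a+\eta)\ell$.

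Each round trip adds at least $\eta\,\nu((a,a+\eta))$ to (8), however ties are broken. Hence
$$\nu((a,a+\eta))\le(2+o(1))\rho/\sqrt T .$$
Integrating over $a\in[u-\eta,v]$ and dividing by $\eta$, we obtain
$$\nu([u,v])\le(2+o(1))\,\rho\Big(\frac{v-u}{\eta\sqrt T}+\frac1{\sqrt T}\Big).\tag{10}$$
By (9), $\nu([u,v])\le\beta(v-u)$ with $\beta=2\rho^2/\Delta$. Fact 2 shows that $\beta f$ is $1$-strongly convex, and its range is $2\rho^2$.

Finally, suppose $\Delta=0$. Then $\Phi=h$ and the set of FTRL minimizers does not depend on $\eta$, so we may take $\eta_T=1$. Now (10) gives $\nu=0$ on every line, which is impossible because $h$ is a norm. So this case does not occur. ∎
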